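# Worst-Case Age of Gossip on Rings and Vertex-Transitive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a gossip network in which a source updates $n$ nodes on a ring, and every node pushes its version to $d=2f$ neighbors at equal rates. If these are the nearest neighbors, the version age is known to be $O(\log f+\sqrt{n/f})$. We ask whether this is the worst choice among all connected rings in which the nodes use a common symmetric set of offsets. The answer depends on the divisors of $n$. For $f\to\infty$ with $f\le n/\log^{15}n$, we find the largest version age up to a factor $1+o(1)$, as an explicit optimization over these divisors. In this range, the nearest neighbors are asymptotically the worst choice if $n$ is prime. If $n$ is a power of two, other offsets are worse by a factor of order $\sqrt{\log f}$. We also show that, with unit rates and $d\to\infty$, every connected vertex-transitive network of degree $d$ has version age at most $(1+o(1))\sqrt{\pi n\log d/(4d)}+O(\log d)$. A ring attains this bound asymptotically when $d$ is even, $d-1$ divides $n$, and $d=o(n/\log n)$.

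## I. Introduction

Sensor fields and vehicle fleets act on data that quickly becomes outdated. When the source of the data cannot serve every device often enough, the devices relay updates to one another. Each device maintains a limited number of links, so it is useful to know how much freshness that number guarantees.

Freshness is commonly measured by the age of information [1] or by the version age [2], which counts the source updates that a node has missed. [2] derives a recursion for the version age and obtains logarithmic scaling on the fully-connected network. [3] proves the bound $O(\sqrt n)$ for the ring. [4], [5] treat the generalized ring, where a node gossips with the nearest $f$ nodes in each direction, and prove the bound $O(\log f+\sqrt{n/f})$. Other models are surveyed in [6].

[7] represents the age as a first passage time. On a network of degree $d$, it gives the upper bound $3d\,m_*$ at unit rates, where $m_*$ is the least radius $r$ whose ball has at least $n/r$ nodes. This has the right order for bounded degree, but gives only $O(\sqrt{nd})$ on the generalized ring. [8] obtains passage time asymptotics on the generalized ring through a branching random walk. Branching comparisons also appear in [9], [10] for product graphs. A slowdown that is logarithmic in the degree is known along the axes of high-dimensional lattices [11] and in rumor spreading bounds based on vertex expansion [12].

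[4, Remark 2] observes that a few distant links can do as well as many local ones. This suggests that the generalized ring, whose links are as local as possible, is the stalest ring of its degree. In this work, we test this suggestion by maximizing the age over the choice of neighbors.

Theorem 1 bounds the age of every connected vertex-transitive network in terms of $n$ and $d$, with the best possible leading constant as $d\to\infty$. Theorem 2 finds the maximum over rings to first order, for all $n$ and all $f\to\infty$ with $f\le n/\log^{15}n$. In this range, the suggestion is asymptotically correct for prime $n$, and it fails by an unbounded factor for powers of two. The first proof adapts the atom method for edge cuts of [13], [14]. The second uses a structure theorem of Lev [15].

## II. System Model

The source produces new versions as a Poisson process of rate $\lambda_e$, and updates each of the $n$ nodes at rate $\lambda/n$. The nodes form a connected simple $d$-regular graph with $d\ge2$. Each node sends its version to each neighbor at rate $\lambda/d$, and the receiver keeps the newer version. All these Poisson processes are independent.

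We call the network *transitive* if its automorphisms can map any node to any other. All nodes then have the same limiting expected version age $v_1$.

A *ring* has node set $\mathbb Z_n$ and an *offset set* $D=-D$ of $d=2f$ nonzero elements that generate $\mathbb Z_n$. The neighbors of $x$ are $x+D$. Every ring is transitive, and the generalized ring has $D=\{\pm1,\dots,\pm f\}$. A cyclic group has at most one element of order two and $|D|$ is even, so $D$ consists of $f$ pairs $\pm s$.

We write $E(S,S')$ for the set of edges between disjoint node sets $S$ and $S'$, and $E(S)$ for the set of edges between $S$ and its complement.

Give every ordered pair of neighbors an independent Poisson clock of rate $1/d$. An *open path* is a sequence of consecutive directed edges together with increasing times at which their clocks ring. Fix a starting node, which is $0$ on a ring. Let $T(x)$ be the first time at which an open path from it reaches $x$. We call $x$ *informed* from then on. The informed set $S$ gains a node $y$ at rate $|E(S,\{y\})|/d$. By [7, Theorem 2, Lemma 3 and Section 1.1],

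$$v_1=\frac{\lambda_e}{\lambda}\,\mathbb E\min_x\big(T(x)+\xi_x\big),\tag{1}$$

where the $\xi_x$ are exponential with mean $n$, independent of each other and of the clocks.

Outside the two theorem statements we set $\lambda_e=\lambda=1$. Logarithms are natural, and $C$ is an absolute constant whose value may change.

## III. Version Age on Transitive Networks

We first convert passage times into age. If about $2\rho$ nodes are informed per unit time, the age is about $\sqrt{\pi n/(4\rho)}$.

**Lemma 1.** *Let $\rho>0$ and $a\ge0$.*

*(a) Let $x_0,\dots,x_{J-1}$ be distinct nodes, possibly depending on the clocks, with $J\ge n/2$ and $\mathbb ET(x_r)\le a+r/(2\rho)$ for all $r$. Then $v_1\le\sqrt{\pi n/(4\rho)}+a+4$.*

*(b) Let $x_1,\dots,x_n$ be a fixed ordering of the nodes with $\mathbb E\max_r\big(r/(2\rho)-T(x_r)\big)\le a$. Then $v_1\ge\sqrt{\pi n/(4\rho)}-a$.*

**Proof:** In both parts, the $\xi_{x_r}$ are i.i.d. and independent of the clocks. The variable $Y=\min_r(r/(2\rho)+\xi_{x_r})$ satisfies

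$$\mathbb P(Y>t)=\exp\Big(-\frac1n\sum_r\Big(t-\frac r{2\rho}\Big)_+\Big).$$

In (a), evaluating (1) at the index that attains $Y$ gives $v_1\le a+\mathbb EY$. Comparison with an integral shows that the sum is at least $\min(\rho t^2,Jt/2)$. Thus $\mathbb P(Y>t)\le e^{-\rho t^2/n}+e^{-t/4}$. In (b), we have $v_1\ge\mathbb EY-a$, and the sum is at most $\rho t^2$. Integrating over $t$ proves both parts. ∎

Next, we divide the network into blocks. It is known from [13], [14] that small cuts in a transitive graph force a block structure. We add a size penalty to their argument, so that the blocks are also well connected internally.

**Lemma 2.** *Let $0<\epsilon\le1/20$. The nodes of a transitive network can be partitioned into blocks of a common size $h$, permuted by the automorphisms, with the following properties.*

*(a) Each node has at most $3\epsilon d$ neighbors outside its block. In particular, $h\ge(1-3\epsilon)d$.*

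*(b) If a block is split into two parts with at least $d/3$ nodes each, then at least $\epsilon d^2/2$ edges join the parts.*

**Proof:** Put $b=\epsilon d^2$. Let $h_0$ be the least size of a set $S$ with $|S|\ge d/3$ and $|E(S)|<b$. The set of all nodes qualifies, so $h_0$ exists. Define

$$F(S)=|E(S)|+b|S|/h_0 .$$

Among the minimizers of $F$ subject to $|S|\ge d/3$, choose a set $H$ of least size $h$. The definition of $h_0$ gives $b\le F(H)<2b$. Since $|E(H)|\ge h(d-h)$ and $2b<2d^2/9$, we have $h>2d/3$.

Counting the contribution of each edge and node shows that

$$\begin{aligned}F(S\cap S')+F(S\cup S')&\le F(S)+F(S'),\\ F(S\setminus S')+F(S'\setminus S)&\le F(S)+F(S').\end{aligned}$$

Suppose that an image $H'\ne H$ of $H$ under an automorphism meets $H$. Then either $|H\cap H'|\ge d/3$, or $|H\setminus H'|=|H'\setminus H|\ge d/3$. The corresponding inequality produces a minimizer smaller than $H$, which is impossible. Hence the images of $H$ partition the nodes.

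An automorphism that maps one node of $H$ to another preserves $H$. Therefore every node has exactly $|E(H)|/h<3\epsilon d$ outside neighbors, which proves (a). For $S\subset H$ with $d/3\le|S|\le h/2$, it follows that

$$|E(S,H\setminus S)|=F(S)-\frac{|S|}{h}F(H)\ge\frac{F(H)}2\ge\frac b2 .$$

This proves (b). ∎

The next lemma shows that a single block cannot hold up the spread of an update.

**Lemma 3.** *Divide all the blocks, except at most one, into two nonempty families with unions $S$ and $S'$. Then $|E(S,S')|\ge h/2$.*

**Proof:** We use Watkins' theorem that a finite connected vertex-transitive graph of degree $q\ge2$ has vertex connectivity at least $2(q+1)/3$; see [16, Theorem 3.4.2].

Contracting the blocks gives a connected vertex-transitive graph, which has no cut vertex. Hence some edge joins $S$ to $S'$. Its orbit under the automorphisms touches every node and contains no edge inside a block.

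Call two blocks adjacent if an edge of this orbit joins them. The resulting graph is vertex-transitive and edge-transitive, say of degree $q$. Each adjacent pair is joined by the same number of orbit edges, and this number is at least $h/q$. This settles the case $q\le2$.

If $q\ge3$, apply Watkins' theorem to the component that contains the chosen edge. Its two end blocks are joined by at least $2(q+1)/3$ internally disjoint paths. At most one of them visits the excepted block. Thus at least $(2q-1)/3\ge q/2$ adjacent pairs have one block in each family. ∎

We can now bound the age of all transitive networks.

**Theorem 1.** *Every transitive network with $n$ nodes and degree $d\ge2$ satisfies*

$$v_1\le\frac{\lambda_e}{\lambda}\left[\Big(1+\frac{C}{\sqrt{\log d}}\Big)\sqrt{\frac{\pi n\log d}{4d}}+C\log d\right].\tag{2}$$

**Proof:** Until all nodes are informed, the informed set grows at rate at least $1/d$. Lemma 1(a) gives $v_1\le\sqrt{\pi nd/2}+4$, so we may assume that $d$ is large.

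Apply Lemma 2 with $\epsilon=(\log d)^{-1/2}$. Put $u=(\log d)/d$ and $h'=h-\lceil\epsilon d\rceil$. Then $h'\ge(1-5\epsilon)d$ and $h'\ge h/2$. Call a block *empty* if it has no informed node, *full* if it has at least $h'$, and *active* otherwise.

First, consider an active block with $j$ informed nodes, and let $j'=\min(j,h-j)$. At least $j'((1-3\epsilon)d-j')$ edges join its informed and uninformed parts. If $j\le\epsilon d$, its informed count therefore grows at rate at least $(1-4\epsilon)j$. Otherwise $j'>\epsilon d$, and the rate is at least $\epsilon d/2$. This follows from the same edge count when $j'\le d/3$, and from Lemma 2(b) when $j'>d/3$.

Hence, for $j\le h'$, the expected time from the first to the $j$th informed node of a block is at most

$$\psi(j)=\frac{1+\log d}{1-4\epsilon}+\frac{2(j-1)}{\epsilon d},$$

whatever the history before the block is entered. Since $1/(\epsilon d)=\epsilon u$,

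$$\psi(j)\le2\log d+2\epsilon u(j-1),\qquad\psi(h')\le(1+C\epsilon)uh'.\tag{3}$$

Next, suppose that some block is full, some block is empty, and at most one block is active. We claim that an empty block is entered within expected time $C$. By Lemma 3, at least $h/2$ edges lead from full blocks to empty blocks. Each node of a full block has at least $d/2$ informed neighbors, so it is informed one time unit later with probability at least $1/3$. With probability at least $1/5$, at least a sixth of these edges then start at informed nodes. Their clocks have total rate at least $h/(12d)\ge1/15$. Each period of length two thus succeeds with probability bounded away from zero, which proves the claim.

Let $\sigma_i$ be the time at which the $i$th block is entered, so that $\sigma_1=0$. For $i\ge2$, we divide $[0,\sigma_i]$ into three parts.

1. The times at which the first block is active have expected length at most $\psi(h')$.
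2. The remaining times with two or more active blocks have length at most half the sum of the active periods of the first $i-1$ blocks. Their expected length is at most $(i-1)\psi(h')/2$.
3. All other times have expected length at most $C(i-1)$, by the claim.

Using (3) and $\epsilon uh'\ge1$, we obtain

$$\mathbb E\sigma_i\le2\log d+(1+C\epsilon)\frac{u(i-1)h'}2 .$$

For $r=(i-1)h'+j-1$ with $1\le j\le h'$, let $x_r$ be the $j$th informed node of the $i$th block entered. There are $nh'/h\ge n/2$ such nodes, and

$$\mathbb ET(x_r)\le\mathbb E\sigma_i+\psi(j)\le4\log d+(1+C\epsilon)ur/2 .$$

Lemma 1(a) with $1/\rho=(1+C\epsilon)u$ gives (2). ∎

## IV. The Largest Version Age on a Ring

A divisor $h$ of $n$ arranges the nodes into a cycle of $n/h$ residue classes, each with $h$ nodes. To make updates travel slowly around this cycle, we place the offsets in the nearest classes that have room for them. Accordingly, define

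$$w_j=\Big\lfloor\frac jh+\frac12\Big\rfloor\quad(1\le j<f),\qquad w_f=\max\Big\{1,\Big\lfloor\frac fh+\frac12\Big\rfloor\Big\}.$$

The maximum in $w_f$ keeps the network connected. Define also

$$M_h(\theta)=\frac1f\sum_{j=1}^f\cosh(\theta w_j),\qquad\rho_h=h\min_{\theta>0}\frac{M_h(\theta)}{\theta},\qquad\rho^*=\min_{h\mid n}\rho_h.\tag{4}$$

We will show that $\rho^*$ determines the largest age.

To describe the limits of $\rho_h$, let $0\le\beta<1$. Let $\nu_\beta$ be the law of a uniform point of $[-1,1]$ rounded to the nearest multiple of $2\beta$, with no rounding if $\beta=0$. Put

$$c(\beta)=\min_{\theta>0}\frac1\theta\int e^{\theta y}\,d\nu_\beta(y).\tag{5}$$

**Lemma 4.** *Let $f\ge2$, and let $k$ be the number of nonzero $w_j$.*

*(a) We have $\rho_1\le d$ and $\rho_h\ge h/\log d$.*

*(b) If $f\to\infty$ and $h/d\to\beta\in[1,\infty]$, then $k=o(d)$ and $\rho_h\le(1+o(1))h/\log(d/k)$.*

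*(c) If $f\to\infty$ and $h/d\to\beta<1$, then the law $\nu^{(f)}$ of $\pm hw_j/f$, with uniform $j$ and uniform sign, converges weakly to $\nu_\beta$. Moreover, $\rho_h/f\to c(\beta)>0$.*

**Proof:** For (a), take $\theta=1/f$ to bound $\rho_1$. The second bound follows from $M_h(\theta)\ge\max(1,e^\theta/d)$, treating $\theta\le\log d$ and $\theta\ge\log d$ separately.

In (b), we have $k\le\max(1,f-h/2+1)=o(d)$, and eventually every $w_j$ is $0$ or $1$. With $\ell=\log(d/k)$ and $\theta=\ell-\log\ell$, we get $M_h(\theta)\le1+2/\ell$.

In (c), $hw_j/f$ is $j/f$ rounded to the nearest multiple of $h/f$. This gives the weak convergence, with supports eventually in $[-2,2]$. Also, $\rho_h/f$ is given by (5) with $\nu^{(f)}$ in place of $\nu_\beta$. The functions being minimized converge locally uniformly. They are at least $1/\theta+\theta\operatorname{Var}(\nu^{(f)})/2$, and $\operatorname{Var}(\nu_\beta)>0$. Hence the minimizers stay in a compact subset of $(0,\infty)$, and the minima converge. ∎

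### A. Constructing Stale Rings

**Lemma 5.** *Let $f\ge2$, $h\mid n$ and $m=n/h>2w_f$. Some ring of degree $2f$ satisfies*

$$v_1\ge\sqrt{\frac{\pi n}{4\rho_h}}-C\log n .$$

*For $h=1$, this is the generalized ring.*

**Proof:** Choose $s_j\in\mathbb Z_n$ with $s_j\equiv w_j\pmod m$, so that the $2f$ elements $\pm s_j$ are distinct and one of them is $1$. This is possible because at most $(h-1)/2$ of the $w_j$ vanish, each positive value occurs at most $h$ times, and the value $1$ occurs. These elements form an offset set.

Give $\pm s_j$ the weight $\pm w_j$, and add weights along paths. For a prescribed sequence of $l$ offsets, the expected number of open paths from $0$ completed by time $t$ is $(t/d)^l/l!$. Hence the sum of $e^{\pm\theta\cdot\text{weight}}$ over all open paths from $0$ completed by time $t$ has mean $e^{tM_h(\theta)}$.

Let $\|x\|$ be the distance from $x$ to the nearest multiple of $m$. A path to $x$ has absolute weight at least $\|x\|$. We apply Markov's inequality with the minimizing $\theta$ in (4). For $y\ge0$, it gives

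$$\mathbb P\Big(T(x)\le\frac{h\|x\|}{\rho_h}-y\Big)\le2e^{-yM_h(\theta)}\le2e^{-y}.$$

A union bound yields $\mathbb E\max_x(h\|x\|/\rho_h-T(x))\le1+\log(2n)$.

Order the nodes as $x_1,\dots,x_n$ by increasing $\|x\|$. Then $r\le(2\|x_r\|+1)h$. Since $h/\rho_h\le\log d$, Lemma 1(b) applies with $a=C\log n$. ∎

### B. The Structure of Stale Rings

We now show that every ring with a large age resembles a cycle of residue classes. We begin with a rough bound on passage times. Let $|x|$ be the hop distance from $0$ to $x$, and let $B_r=\{x:|x|\le r\}$.

**Lemma 6.** *On every ring, $\mathbb ET(x)\le C(|x|+\log n)\log d$.*

**Proof:** Let $\sigma$ be the first time at which the informed set $S$ satisfies $|E(S)|\le d|S|/2$. Before then, $S$ grows at rate at least $|S|/2$, so $\mathbb E\sigma\le2(1+\log n)$.

At time $\sigma$, the set $S$ contains at least $d|S|/4$ edges. Repeatedly delete nodes with fewer than $d/4$ remaining neighbors. This leaves a nonempty set $U$ in which every node has at least $d/4$ neighbors. Choose $y\in U$.

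We condition on $U$ and $y$, and use fresh clocks. For $z\in\mathbb Z_n$ and $s\in D$, an update started anywhere in $U+z$ reaches $U+z+s$ in expected time at most $C\log d$. Indeed, while $j<d/8$ nodes of $U+z$ have the update, their number grows at rate at least $j/8$. After that, their edges with offset $s$ ring at total rate at least $1/8$.

Since $x\in U+(x-y)$, an update started at $x$ reaches $U$ in expected time at most $C|x-y|\log d$. Reversing time and edge directions shows that the passage time from $U$ to $x$ has the same law. Therefore

$$\mathbb ET(x)\le\mathbb E\sigma+C\big(|x|+\mathbb E|y|\big)\log d .$$

The expected number of open paths from $0$ with $l$ edges completed by time $l/3$ is $(l/3)^l/l!\le(e/3)^l$. The largest $l$ for which such a path exists, say $l^*$, thus has bounded mean. Since $|y|\le3\sigma+l^*$, we get $\mathbb E|y|\le C\log n$. ∎

We use the following result [15, Theorem 1.1]. If $A\subseteq\mathbb Z_n$ satisfies $|A+A|<\frac94|A|$, then one of three alternatives holds.

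1. $A$ lies in a coset of a subgroup $H$, and $|A|>|H|/30000$.
2. $A\subseteq P+H$ for a proper subgroup $H$ and an arithmetic progression $P$ with $|P|>1$ and $(|P|-1)|H|\le|A+A|-|A|$.
3. $A$ meets exactly three cosets of a proper subgroup $H$, these cosets are not in arithmetic progression, and $3|H|\le|A+A|-|A|$.

From now on, we write $N=n/d$.

**Lemma 7.** *Consider a sequence of rings with $n\to\infty$, $f\le n/\log^{15}n$ and $v_1\ge\sqrt N/2$. For large $n$, there are a divisor $h$ of $n$, a surjective homomorphism $\varphi:\mathbb Z_n\to\mathbb Z_m$ with $m=n/h$, and an integer $1\le p<m/2$ such that*

$$\varphi(D)\subseteq[-p,p],\qquad\frac{ph}{d}=o(\sqrt N),\qquad\max_{x:\,\varphi(x)\in[-p,p]}\mathbb ET(x)=o(\sqrt N).\tag{6}$$

**Proof:** Let $K=\lfloor N^{0.432}\rfloor$. Since $N\ge\frac12\log^{15}n$, we have $(K+\log n)\log n=o(\sqrt N)$. By Lemma 6, $\mathbb ET(x)=o(\sqrt N)$ uniformly on $B_K$. Evaluating (1) at the node of $B_K$ with the least $\xi_x$ gives $v_1\le o(\sqrt N)+n/|B_K|$. Hence

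$$|B_K|=O(d\sqrt N)=o(n).\tag{7}$$

Suppose that $|B_{2r}|\ge\frac94|B_r|$ for every power of two $r\le N^{0.43}$. Then $|B_K|\ge dN^{0.43\log_2(9/4)}\ge dN^{0.503}$, contrary to (7). So some $A=B_r$ with $1\le r=o(K)$ satisfies $|A+A|<\frac94|A|$.

The set $A$ is symmetric, contains $0$, and generates $\mathbb Z_n$. Alternative 1 would force $H=\mathbb Z_n$, contrary to (7). Alternative 3 is also impossible, since a symmetric three-element set containing $0$ in a cyclic group has the form $\{-a,0,a\}$. Thus alternative 2 holds. Put $h=|H|$.

Since $A$ contains $0$ and generates the group, the difference of $P$ generates $\mathbb Z_n/H$. Let $\varphi$ have kernel $H$ and map this difference to $1$. Then $\varphi(P)$ is an interval containing $0$, and $|P|-1<5|A|/(4h)=o(m)$. We may therefore regard $\varphi(A)$ as a symmetric set of integers. Its largest element $p\ge1$ satisfies $2p\le|P|-1$. Consequently,

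$$|A|>\tfrac85ph,\qquad|\varphi(A)|>\tfrac85p .$$

For $|j|<p$, the sets $\varphi(A)$ and $j+\varphi(A)$ lie in an interval of at most $3p$ integers, so they intersect. Together with $\pm p\in\varphi(A)$, this gives $[-p,p]\subseteq\varphi(B_{2r})$.

Some coset of $H$ contains at least $|A|/(2p+1)>h/2$ elements of $A$. Hence $H\subseteq A-A=B_{2r}$, and so

$$\varphi^{-1}([-p,p])\subseteq B_{4r}\subseteq B_K .$$

This proves the last statement of (6), and the first follows from $D\subseteq A$. Finally, $B_K$ contains $\varphi^{-1}([-ip,ip])$ for $i=\lfloor K/(4r)\rfloor\to\infty$. By (7), $iph=O(d\sqrt N)$, which proves the middle statement. ∎

### C. The Speed of Updates

Given (6), let the *weight* $w(s)$ of an offset $s$ be the integer in $[-p,p]$ that represents $\varphi(s)$. As before, weights add along paths.

**Lemma 8.** *Consider a sequence of rings with $f\to\infty$ and with $h,\varphi,p$ as in the conclusion of Lemma 7. Suppose that $h/d\to\beta\in[0,\infty]$, and fix $\epsilon>0$. For large $n$ and every integer $a\ge1$, the expected time until an open path from $0$ has weight at least $a$ is at most*

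$$(1+\epsilon)\frac{ah}{\rho_h}+C_{\epsilon,\beta}\frac{ph}{d}.$$

**Proof:** Write $D=\{\pm s_1,\dots,\pm s_f\}$ with $0\le w(s_1)\le\dots\le w(s_f)$. The $2j+1$ elements $0,\pm s_1,\dots,\pm s_j$ lie in at most $2w(s_j)+1$ cosets of size $h$. Hence $w(s_j)>j/h-1/2$. Also $w(s_f)\ge1$, because $D$ generates $\mathbb Z_n$. Therefore

$$w(s_j)\ge w_j\qquad(1\le j\le f).\tag{8}$$

We build an open path in stages, and consider two ranges of $\beta$.

*Range 1: $\beta\ge1$.* Let $k$ be as in Lemma 4, and let $\ell=\log(d/k)\to\infty$. By (8), the number $k'$ of offsets with positive weight is at least $k$.

A stage starts from one node and spreads the update along edges of weight zero. It ends when an edge of positive weight rings out of a node reached in this stage. The next stage starts at the end of that edge.

If $k'\ge d/\sqrt\ell$, a stage has mean length at most $\sqrt\ell$. Otherwise, while the number $j$ of reached nodes is below $d/(k\sqrt\ell)$, it grows at rate at least

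$$j(d-2k'-j)/d\ge j(1-3/\sqrt\ell).$$

Once $j\ge d/(k\sqrt\ell)$, the stage ends at rate at least $1/\sqrt\ell$. In both cases, its mean length is at most

$$\frac{1+\ell}{1-3/\sqrt\ell}+\sqrt\ell=(1+o(1))\ell\le(1+o(1))\frac h{\rho_h},$$

by Lemma 4(b). Each stage gains weight at least one, so $a$ stages suffice.

*Range 2: $\beta<1$.* Consider a branching random walk that starts with one particle of weight zero. Every particle lives forever and has children at rate one. The weight of a child is that of its parent plus an independent increment with law $\mu$. Let $R_L(\mu)\ge0$ be the largest weight at time $L$. The population $Z$ at time $L$ is geometric with mean $e^L$.

For a bounded, symmetric, nondegenerate $\mu$, the Hammersley–Kingman–Biggins theorem [17] gives

$$\frac{R_L(\mu)}L\to\inf_{\theta>0}\frac1\theta\int e^{\theta y}\,d\mu(y)\quad\text{almost surely as }L\to\infty .$$

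Fix a small $\delta>0$. By Fatou's lemma, we can fix an integer $L\ge1$ with $\mathbb ER_L(\nu_\beta)\ge(1-\delta)c(\beta)L$. Lemma 4(c) and the bound $R_L(\nu^{(f)})\le2Z$ imply $\mathbb ER_L(\nu^{(f)})\to\mathbb ER_L(\nu_\beta)$.

Now give each birth an independent uniform offset $s\in D$ and the increment $w(s)$. Let $R$ be the largest weight at time $L$. Given the family tree, $R$ is a convex function of each increment. For convex $g$, the function $g(y)+g(-y)$ is nondecreasing on $y\ge0$. By (8), replacing the increments $\pm w(s_j)$ by $\pm w_j$, one birth at a time, cannot increase $\mathbb ER$. Thus, for large $n$,

$$\mathbb ER\ge\frac fh\,\mathbb ER_L(\nu^{(f)})\ge(1-2\delta)\frac{c(\beta)Lf}{h}.\tag{9}$$

The offsets also place the particles on the ring. Let $W=R$ if the particles at time $L$ occupy distinct nodes, and let $W=0$ otherwise.

Condition on the tree and on the offset of any one birth. A parent and its child occupy different nodes. Any other pair of particles is separated in the tree by a birth whose offset is still uniform. Hence the conditional probability that some node is shared is at most $Z^2/d$.

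Let $\bar w$ be the average of $|w(s)|$ over $D$. The variable $R$ is at most the sum of the absolute increments, and it is at least the positive part of the first increment if there is one. Therefore

$$\mathbb E(R-W)\le\frac{\bar w\,\mathbb EZ^3}d,\qquad\mathbb EW^2\le p\bar w\,\mathbb EZ^2,\qquad\mathbb ER\ge\frac{(1-e^{-1})\bar w}2 .$$

Since $L$ is fixed, $\mathbb EW=(1-o(1))\mathbb ER$ and $\mathbb EW^2\le C_Lp\,\mathbb EW$.

Until two particles share a node, the branching random walk can be driven by the network clocks, and its lines of descent are open paths. A stage runs it for time $L$. If no node is shared, we move to a particle of largest weight. Otherwise we stay in place. The gains of successive stages are independent copies of $W$.

Lorden's inequality [18] states that the expected overshoot of their partial sums above any level $a\ge0$ is at most $\mathbb EW^2/\mathbb EW$. By Wald's identity and (9), the expected time to gain weight $a$ is at most

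$$\frac{L(a+C_Lp)}{\mathbb EW}\le\frac{(a+C_Lp)h}{(1-3\delta)c(\beta)f}.$$

Since $\rho_h\sim c(\beta)f$, a sufficiently small $\delta$ completes the proof. ∎

These lemmas determine the largest age.

**Theorem 2.** *Let $f=f(n)\to\infty$ with $f\le n/\log^{15}n$. The maximum of the version age over all rings with $n$ nodes and degree $2f$ satisfies*

$$\max_Dv_1=(1+o(1))\,\frac{\lambda_e}{\lambda}\sqrt{\frac{\pi n}{4\rho^*}},\tag{10}$$

*where $\rho^*=\min_{h\mid n}\rho_h$ is given by (4).*

**Proof:** By Lemma 4(a), $\rho^*\le d$, and a minimizing divisor satisfies $h\le d\log d$. Hence $2w_fh\le2f+2h=o(n)$, and Lemma 5 applies. Since $\sqrt{n/\rho^*}\ge\sqrt N$ and $\log n=o(\sqrt N)$, the lower bound follows.

For the upper bound, take a maximizing offset set for each $n$. The lower bound gives $v_1\ge\sqrt N/2$ for large $n$, so Lemma 7 supplies a divisor $h$, a map $\varphi$ and an integer $p$. It suffices to treat subsequences along which $h/d$ converges in $[0,\infty]$. Fix $\epsilon>0$.

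Let $a(x)$ be the distance of $\varphi(x)$ from $0$ in $\mathbb Z_m$. We claim that, uniformly in $x$,

$$\mathbb ET(x)\le(1+\epsilon)\frac{a(x)h}{\rho_h}+o(\sqrt N).$$

If $a(x)=0$, this is contained in (6). Otherwise, by the symmetry $x\mapsto-x$, we may assume that $\varphi(x)=a(x)$. Wait until an open path first has weight at least $a(x)$. Its weight is then less than $a(x)+p$, so its endpoint $y$ satisfies $\varphi(x-y)\in[-p,p]$. Restart from $y$. The claim follows from Lemma 8, the strong Markov property and (6).

Order the nodes as $x_0,\dots,x_{n-1}$ by increasing $a(x)$. Then $a(x_r)h\le(r+h)/2$. Since $h/\rho_h\le\log d$, Lemma 1(a) gives

$$v_1\le\sqrt{\frac{(1+\epsilon)\pi n}{4\rho_h}}+o(\sqrt N).$$

As $\rho_h\ge\rho^*$ and $\epsilon$ is arbitrary, (10) follows. ∎

## V. Special Cases

In Sections V-A and V-B, we assume that $f\to\infty$ and $f\le n/\log^{15}n$. This includes $f=\lfloor n^\alpha\rfloor$ for every $0<\alpha<1$.

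### A. Prime Number of Nodes

For any $n$, the generalized ring satisfies (6) with $h=1$, $p=f$ and $\varphi$ the identity, by Lemma 6. Lemma 5 and the proof of Theorem 2 then give its age as

$$v_1\sim\sqrt{\frac{\pi n}{4c(0)f}},\qquad c(0)=\min_{\theta>0}\frac{\sinh\theta}{\theta^2}.\tag{11}$$

Passage times on this particular graph are studied in [8], and we use (11) only as a baseline.

Suppose that the largest divisor of $n$ not exceeding $d\log d$ is $o(f)$. By Lemma 4, $\rho^*\sim c(0)f$, so (10) and (11) agree. Hence the nearest neighbors are asymptotically the worst choice, including the leading constant. In particular, this holds when $n$ is prime.

### B. Powers of Two

For $h\ge d-1$, exactly one $w_j$ is nonzero, and Lemma 4 gives

$$\rho_h\sim h/\log d.\tag{12}$$

If $n$ is a power of two, it has a divisor in $[d,2d)$. Theorems 1 and 2 then show that the largest age is $\Theta(\sqrt{n\log f/f})$. This exceeds (11) by a factor of order $\sqrt{\log f}$.

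### C. Ring of Cliques

Let $d\to\infty$ be even, with $(d-1)\mid n$ and $d=o(n/\log n)$. Take as offsets $\pm1$ and all nonzero multiples of $n/(d-1)$. This is the ring of Lemma 5 with $h=d-1$. Its residue classes are cliques, and consecutive cliques are joined by perfect matchings. Lemma 5, (12) and Theorem 1 give

$$v_1\sim\sqrt{\frac{\pi n\log d}{4d}}.\tag{13}$$

For these $n$ and $d$, this ring is asymptotically the stalest of all transitive networks. In particular, the leading constant in (2) cannot be reduced.

### D. Degrees That Guarantee Logarithmic Age

[4] shows that a degree of order $n/\log^2n$ gives logarithmic age on the generalized ring. At such degrees, the ring of cliques has age of order $\log^{3/2}n$. By Theorem 1, a degree $d=\Omega(n/\log n)$ guarantees $v_1=O(\log n)$ on every transitive network. By (13), no smaller order of degree gives this guarantee for all $n$.

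## VI. Observations and Remarks

**Remark 1.** All but two offsets of the ring of cliques are spread evenly around the ring, and its average link length is about $n/4$. It is nevertheless staler than the generalized ring. Distant links therefore need not help when they all lie in a small subgroup.

**Remark 2.** Theorem 1 fails if the network is only regular. Take $n/(d+1)$ cliques with $d+1$ nodes, delete one edge from each, and use the freed endpoints to join the cliques in a cycle. The expected number of nodes informed by time $t$ is at most $(d+1)(1+2t/d)$. The representation (1) remains valid at each node, and Jensen's inequality bounds the age of every node below by

$$\int_0^\infty\exp\Big(-\frac{(d+1)(t+t^2/d)}n\Big)\,dt .$$

This is $\Omega(\sqrt n)$ for $d\le\sqrt n$.

**Remark 3.** The exponent $15$ in Theorem 2 comes from Lemma 7 and has not been optimized. The theorem does not cover fixed $f$. We also do not know whether the generalized ring is an exact maximizer for every prime $n$.

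## VII. Numerical Results

We evaluate (5) for divisors comparable to the degree. If $d/h\to q$ for an integer $q\ge2$, then

$$\int e^{\theta y}\,d\nu_{1/q}(y)=\begin{cases}\dfrac{\sinh\theta}{q\sinh(\theta/q)},&q\text{ odd},\\[3mm]\dfrac{\sinh\theta}{q\tanh(\theta/q)},&q\text{ even}.\end{cases}$$

The corresponding function for the generalized ring is $\sinh\theta/\theta$. Since $\tanh y<y<\sinh y$ for $y>0$, we have $c(1/q)<c(0)$ for odd $q$, and $c(1/q)>c(0)$ for even $q$. Table I lists rounded values of these limits. They come from the formula and are not simulation results.

**Table I.** The coefficient of $\sqrt{n/f}$ contributed to (10) by a divisor $h$ with $d/h\to q$.

| $q$ | 2 | 3 | 4 | 5 | $\infty$ |
|---|---|---|---|---|---|
| $c(1/q)$ | 1.117 | 0.842 | 0.968 | 0.883 | 0.905 |
| $\sqrt{\pi/(4c(1/q))}$ | 0.839 | 0.966 | 0.901 | 0.943 | 0.931 |

A divisor near $d/3$ or $d/5$ thus produces a ring that is staler than the generalized ring. A divisor near $d/2$ or $d/4$ does not by itself raise the maximum.

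## VIII. Conclusion

We asked how stale a ring can be when only its size and degree are fixed. For $f\to\infty$ with $f\le n/\log^{15}n$, the largest version age is given to first order by an optimization over the divisors of $n$. The nearest neighbors attain it asymptotically for prime $n$, and fall short of it by a factor of order $\sqrt{\log f}$ for powers of two. We also bounded the age of every transitive network, with a leading constant that is attained by rings of cliques.
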